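\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{reduction}{Reduction}

\newcommand{\D}{\mathcal{D}}
\newcommand{\vocab}{\mathcal{S}}
\newcommand{\occ}{\mathrm{occ}}
\newcommand{\uses}{\mathrm{use}}

\title{Tokenisation is NP-Complete: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that \emph{direct} and \emph{bottom-up} tokenisation are NP-complete, a theorem of Whittington, Bachmann and Pimentel. One reduction from maximum cut handles both variants: its alphabet is a graph's vertex set, and its dataset consists of the graph's edges and all strings of three characters.
\end{abstract}

\section{Introduction}

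A language model reads text only after a tokeniser has split it into \textbf{subwords}, and fewer subwords make the text cheaper to process. It is thus natural to look for the tokeniser of a given size which best compresses a dataset. Byte pair encoding \citep{gage,sennrich} pursues this goal greedily, and may miss the optimum. Can any efficient algorithm always reach it?

\citet{whittington} showed that none can, unless $\mathrm{P}=\mathrm{NP}$. They proved NP-completeness for \textbf{direct tokenisation}, where one chooses a vocabulary, and for \textbf{bottom-up tokenisation}, where one chooses a sequence of merges.\footnote{\citet{kozma} obtained the bottom-up result independently. We compare our proof with theirs, and with the later proofs of \citet{lim} and \citet{baliga}, in \S\ref{sec:related}.} Their proof uses two reductions, which together involve eight families of strings and six repetition counts. Most of its length goes into showing that a good tokeniser must have the intended form.

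In this paper, we prove both results with one reduction from \textbf{maximum cut}. The reduction has no auxiliary characters and no repeated strings, its merges can be applied in any order, and a single count of substrings excludes every unintended tokeniser. The argument also covers the three further variants that \citeauthor{whittington} consider. It uses strings of at most three characters, which is the least possible unless $\mathrm{P}=\mathrm{NP}$.

\section{Why is a Tokeniser Hard to Choose?}

Each use of a two-character subword saves one symbol, so one might simply pick the $K$ most frequent pairs of characters. The obstacle is overlap: in the string $xyz$, we can use $xy$ or $yz$, but not both.

Suppose a dataset contains \emph{every} three-character string. A collection of pairs can then be used at all of its occurrences exactly when no character both ends a chosen pair and starts one. In other words, all chosen pairs must lead from some set of characters to its complement, so they must cross a cut. Among the three-character strings, all pairs are equally frequent. Adding a graph's edges to the dataset thus makes them the most valuable subwords, and asks the tokeniser to find a cut crossed by $K$ edges.

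\section{Defining a Tokeniser}\label{sec:defs}

We use the model of \citet{whittington}. A \textbf{dataset} $\D$ is a finite multiset of strings over a finite, non-empty alphabet $\Sigma$. It is written out in full, and $\|\D\|$ denotes its total number of characters. A \textbf{subword} is a non-empty string $s\in\Sigma^+$, which we call \textbf{long} if $|s|\ge2$. We write $\occ(s)$ for the number of occurrences of $s$ as a substring in $\D$, counting overlapping occurrences separately.

A \textbf{segmentation} of $\D$ splits each of its strings into consecutive non-empty pieces, called \textbf{symbols}. Given a segmentation, let $\uses(s)$ be the number of its symbols which equal $s$, so that $\uses(s)\le\occ(s)$. Since a symbol $s$ stands for $|s|$ characters, the segmentation's \textbf{saving} is
\begin{equation}\label{eq:saving}
\|\D\|-(\text{number of symbols})\;=\;\sum_{s\text{ long}}(|s|-1)\,\uses(s).
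\end{equation}
A tokeniser of size $K$ produces a segmentation in one of two ways.

\subsection{Direct Tokenisers}

A direct tokeniser is given by a \textbf{vocabulary} $\vocab$, with $\Sigma\subseteq\vocab\subset\Sigma^+$ and $|\vocab|=|\Sigma|+K$. It splits each string into as few symbols from $\vocab$ as possible.

\subsection{Bottom-up Tokenisers}

A \textbf{merge} is a pair of subwords $\langle s,s'\rangle$, and its \textbf{product} is the concatenation $ss'$. To apply it, we scan each segmented string from left to right, joining every symbol $s$ which is directly followed by a symbol $s'$ to that symbol. A bottom-up tokeniser is given by a sequence of $K$ merges. It starts from the segmentation into single characters and applies these merges in order. Each long subword in its output is thus the product of one of them.

\section{Maximum Cut}

We reduce from the following classical problem. Its NP-completeness \citep{garey} is the only outside result we use.

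\begin{defin}\label{def:cut}
Let $G=(V,E)$ be a simple undirected graph. An edge \textbf{crosses} a set $A\subseteq V$ if exactly one of its endpoints is in $A$. Given $G$ and an integer $\psi$ with $1\le\psi\le|E|$, the \textbf{max-cut decision problem} asks whether some set $A\subseteq V$ is crossed by at least $\psi$ edges.
\end{defin}

For example, in the triangle on $\{a,b,c\}$, two edges cross $\{a\}$ and no set is crossed by all three. The answer is therefore yes for $\psi=2$ and no for $\psi=3$.

\section{Finding an Optimal Tokeniser}

We can now state the two problems and the theorem.

\begin{defin}\label{def:tok}
Given an alphabet $\Sigma$, a dataset $\D$, and non-negative integers $K$ and $\delta$, the \textbf{direct} (respectively, \textbf{bottom-up}) \textbf{tokenisation decision problem} asks whether some direct (respectively, bottom-up) tokeniser of size $K$ segments $\D$ into at most $\delta$ symbols.
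\end{defin}

\begin{theorem}\label{thm:main}
The direct and bottom-up tokenisation decision problems are both NP-complete. They remain so on datasets of distinct strings with at most three characters each.
\end{theorem}
\begin{proof}
Membership in NP is shown in \S\ref{sec:np}, and NP-hardness in \S\ref{sec:hard}.
\end{proof}

\subsection{Tokenisation is in NP}\label{sec:np}

\begin{lemma}\label{lem:np}
Both problems in Definition~\ref{def:tok} are in NP.
\end{lemma}
\begin{proof}
For the direct problem, the certificate is a segmentation with at most $\delta$ symbols and at most $K$ distinct long subwords. Any solution outputs one. Conversely, the subwords of such a segmentation extend to a vocabulary of size $|\Sigma|+K$, whose tokeniser does at least as well.

For the bottom-up problem, take a solution and delete the merges which change nothing. Each remaining merge removes a symbol, and its product is a substring of a dataset string. This leaves a list of at most $\min(K,\|\D\|)$ merges, which has polynomial length and is checked by applying it. Conversely, any such list extends to exactly $K$ merges by appending merges too long to apply.
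\end{proof}

\subsection{Tokenisation is NP-hard}\label{sec:hard}

\begin{reduction}\label{red}
Given a max-cut instance $(G,\psi)$ with $n=|V|$ vertices, let $\Sigma=V$. Call $xy$ an \textbf{edge string} if $\{x,y\}\in E$; each edge thus gives two edge strings. Set
\[
\D=\{xyz : x,y,z\in V\}\;\cup\;\{xy : \{x,y\}\in E\},\qquad
K=\psi,\qquad
\delta=\|\D\|-(2n+1)\psi .
\]
\end{reduction}

The goal is thus to save $(2n+1)\psi$ symbols. Every two-character string begins $n$ of the three-character strings and ends $n$ of them. So, for any long subword $s$,
\begin{equation}\label{eq:count}
(|s|-1)\,\occ(s)=
\begin{cases}
2n+1 & \text{if $s$ is an edge string,}\\
2n & \text{if $s$ is any other string of length two,}\\
2 & \text{if $|s|=3$,}\\
0 & \text{if $|s|>3$.}
\end{cases}
\end{equation}
We first turn a cut into a tokeniser of each kind.

\begin{lemma}\label{lem:forward}
If some set $A\subseteq V$ is crossed by at least $\psi$ edges, then the instance of Reduction~\ref{red} has both a bottom-up solution and a direct solution.
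\end{lemma}
\begin{proof}
Choose $\psi$ crossing edges, and write each as a string $xy$ with $x\in A$ and $y\notin A$. No two occurrences of the chosen strings overlap: their shared character would end one and start the other, and so lie both outside and inside $A$. Hence, when we apply the $\psi$ merges $\langle x,y\rangle$ in any order, each joins all $2n+1$ occurrences of its string. This saves $(2n+1)\psi$ symbols. The vocabulary made of $\Sigma$ and the $\psi$ chosen strings allows the same segmentation, so its direct tokeniser saves at least as many.
\end{proof}

For the converse, we only need to look at a tokeniser's output.

\begin{lemma}\label{lem:backward}
If the dataset of Reduction~\ref{red} has a segmentation with at most $\delta$ symbols and at most $K$ distinct long subwords, then some set $A\subseteq V$ is crossed by at least $\psi$ edges.
\end{lemma}
\begin{proof}
Let $T$ be the set of long subwords used. The sum in Eq.~\eqref{eq:saving} is at least $(2n+1)\psi$. It has $|T|\le\psi$ non-zero terms, and by Eq.~\eqref{eq:count} each is at most $2n+1$. So $|T|=\psi$ and each of these terms equals $2n+1$. By Eq.~\eqref{eq:count} again, every member of $T$ is an edge string and is used at \emph{all} of its occurrences.

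Let $A$ be the set of first characters of members of $T$, and take any $xy\in T$. If $y\in A$, then $yz\in T$ for some $z$. The string $xyz\in\D$ would then have both its prefix $xy$ and its suffix $yz$ as symbols, which is impossible as they overlap. So each member of $T$ is an edge which crosses $A$, written with its endpoint in $A$ first. These $\psi$ strings therefore give $\psi$ distinct crossing edges.
\end{proof}

\begin{lemma}\label{lem:hard}
Both problems in Definition~\ref{def:tok} are NP-hard, even on datasets of distinct strings with at most three characters each.
\end{lemma}
\begin{proof}
Reduction~\ref{red} outputs such a dataset, with $\|\D\|=3n^3+4|E|$, in polynomial time. By Lemma~\ref{lem:forward}, a yes-instance of max-cut gives a yes-instance of both problems. Conversely, a solution to either problem outputs a segmentation with at most $\delta$ symbols and at most $K$ distinct long subwords, so Lemma~\ref{lem:backward} provides the cut.
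\end{proof}

This completes the proof of Theorem~\ref{thm:main}. To illustrate it, the triangle gives a dataset of $93$ characters, in which each edge string occurs $7$ times. For $\psi=2$, the merges $\langle a,b\rangle$ and $\langle a,c\rangle$ reach $\delta=79$. For $\psi=3$, the target $\delta=72$ is out of reach, since among any three edge strings, two overlap somewhere.

\subsection{Other Variants of Tokenisation}

We now recover the three further results of \citet{whittington}, and then consider shorter strings.

\paragraph{Deduplicated Datasets.}
Our dataset has no repetitions, so Theorem~\ref{thm:main} already covers this case.

\paragraph{A Single String.}
Bottom-up tokenisation stays NP-complete when its input is one string. Membership follows from Lemma~\ref{lem:np}. For hardness, we use separators as \citeauthor{whittington} do: follow each string of Reduction~\ref{red} by its own fresh character, concatenate the results, and increase $\delta$ by the number of separators. The required saving is still $(2n+1)\psi$. Strings over $V$ have the same occurrences as before, so the merges of Lemma~\ref{lem:forward} achieve this saving whenever the cut exists.

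For the converse, we count the saving merge by merge. A merge with product $s$ removes at most $\occ(s)$ symbols. This number is $2n+1$ for an edge string, $2n$ for any other pair over $V$, and at most $1$ for every other long subword. To reach the target, each of the $\psi$ merges must thus join an edge string at all of its occurrences. These edge strings are distinct, since no occurrence is joined twice. They cannot include both $xy$ and $yz$, since the earlier merge would take the middle character of $xyz$ from the later one. As in Lemma~\ref{lem:backward}, the set of their first characters is then crossed by at least $\psi$ edges.

\paragraph{Hybrid Tokenisers.}
A hybrid tokeniser chooses $K$ merges and then tokenises directly, with a vocabulary made of $\Sigma$ and the merges' products. The vocabulary in Lemma~\ref{lem:forward} has this form, and every hybrid tokeniser uses at most $K$ distinct long subwords. Lemmas~\ref{lem:forward} and~\ref{lem:backward} thus show that this variant is NP-hard too.

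\paragraph{Shorter Strings.}
If all strings have at most two characters, no two occurrences of long subwords overlap. Taking the $K$ most frequent two-character strings (or all of them, if there are fewer) is then optimal for both kinds of tokeniser. The length bound in Theorem~\ref{thm:main} therefore cannot be lowered unless $\mathrm{P}=\mathrm{NP}$.

\section{Connection to Earlier Hardness Proofs}\label{sec:related}

Several hardness proofs for tokenisation share a gadget with earlier work on dictionary and grammar compression \citep{storer,charikar}. A constraint on $u$ and $v$ is written as a string $\#u\#v\#$, in which the subwords $\#u\#$ and $\#v\#$ compete for the middle character. \citet{whittington} encode max-2-SAT clauses in this way. They add layers of repeated strings to force a truth assignment, and analyse these in three steps for direct tokenisation and five for bottom-up tokenisation. We keep the idea of competing for a character. By including all three-character strings, however, we obtain the conflicts and equalise the frequencies at once, so no layers are needed.

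The two simplest earlier proofs we know of apply the same gadget to vertex cover. The proof of \citet{lim} is about as short as ours, but it concerns a version of direct tokenisation whose input also lists the permitted subwords. Their reduction relies on this list. Without it, two disjoint edges with a budget of one would become a yes-instance, by taking a whole string as a subword. \citet[\S3]{baliga} treat bottom-up tokenisation of a single string. Even after removing the parts which handle separators, their proof needs five ordered phases of merges, traced through three cases, and a converse which examines four ways to split a string. It does not extend to direct tokenisation, since its budget suffices to put every string in the vocabulary. Our proof needs no list of subwords and no schedule of merges, and it handles both variants together.

Closest to our proof in technique is that of \citet{kozma}, who reduce max-cut in cubic graphs to bottom-up tokenisation. The use of max-cut, of merges between single characters only, and of occurrence counts to bound a merge's saving all appear there. Their merges stand for \emph{vertices}, with $\langle\#,v\rangle$ or $\langle v,\#\rangle$ choosing the side of $v$. This calls for padding strings, and for an exchange argument which brings any merge sequence into a normal form. Our merges stand for \emph{edges}, and the target is so tight that every solution already has the right form. Two other ingredients are also known. That arcs with no head-to-tail pair all leave one vertex set is a standard observation about directed cuts. That a direct tokeniser can match any bottom-up one is noted by \citet{lim} and \citet{ion}. In other compression models, choosing a table of prefixes and suffixes \citep{fraenkel} or a table of short symbols with escapes \citep{chehaidar} is also NP-hard.

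Much of this earlier work proves more than NP-completeness. \citet{kozma} show APX-hardness, and \citet{kastreva-a} show it for both variants over a binary alphabet. Constant-factor approximations of the compressed length have since been ruled out, unless $\mathrm{P}=\mathrm{NP}$, for binary direct tokenisation \citep{bastan,ion,kastreva-b} and binary bottom-up tokenisation \citep{baliga}. We do not reprove these strengthenings. As in the theorem of \citet{whittington}, our alphabet is part of the input and our result concerns exact optimisation.

\section{Conclusion}

We proved that direct and bottom-up tokenisation are NP-complete with one reduction and one count of substrings. The proof shows that overlaps between pairs of characters are enough to make both problems hard, even when no merge builds on another. It would be interesting to find an equally short argument for a fixed alphabet, where the strings must be allowed to grow.

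\end{document}
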